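\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\sK}{\mathsf K}
\newcommand{\D}{\mathrm d}

\title[Complexity of eigenvalue computation]{The matrix--vector complexity of eigenvalue computation on smooth sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the number of matrix--vector products that an arbitrary adaptive algorithm needs in order to compute an eigenvalue or eigenvector of an $N\times N$ sample covariance matrix. The data matrix has aspect ratio in $(0,1)$ and independent, standardized, subexponential entries whose log-densities have second derivatives bounded below. For the $i$th eigenvalue from the nearer end of the spectrum and accuracy $\epsilon\le N^{-3/2}$, this number is
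\[
\min\{N,\ N^{1/3}(i+\log\epsilon^{-1})^{2/3}\},
\]
up to a factor $N^{o(1)}$ in general, and up to constants if $i$ is bounded or $\log\epsilon^{-1}\ge N^{\delta}$. The lower bound comes from a non-asymptotic inequality for smooth random matrices that needs neither independence nor rotation invariance. For real Gaussian data, the top eigenvector and $\epsilon=N^{-\alpha}$, we also prove a limit theorem: across the critical window, the best success probability over all algorithms is given by the Tracy--Widom law.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we estimate the cost of computing an eigenvalue of a random sample covariance matrix when the algorithm is not specified in advance. The matrix is accessed through products with vectors, and the vectors may be chosen in any way. Within a class of ensembles with smooth entry distributions, we obtain upper and lower bounds whose order does not depend on the ensemble.

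The experiments of Pfrang, Deift and Menon \cite{PDM} and of Deift, Menon, Olver and Trogdon \cite{DMOT} suggested that the running times of many algorithms on random data are universal. Deift and Trogdon proved this for the Toda algorithm \cite{DT1}, and then for the QR algorithm and the power and inverse power methods on sample covariance matrices \cite{DT2}. At polynomial accuracy the last three methods take on the order of $N^{2/3}\log N$ steps to find an extreme eigenvalue. The rescaled halting time converges to the reciprocal of the first gap of the Airy point process.

In \cite{DT2} this theorem is also read as a complexity estimate, and it is suggested that an algorithm whose halting time has lighter tails may be preferable. This leads to two questions. What is the cost of the best algorithm, and is it universal? Which limiting distribution belongs to the best algorithm?

For smooth ensembles we show that an extreme eigenvalue costs on the order of $N^{1/3}(\log N)^{2/3}$ products at accuracy $N^{-\alpha}$, $\alpha\ge3/2$. The power method therefore loses a factor $(N\log N)^{1/3}$. This is one case of Theorem~\ref{t:main}, which covers every eigenvalue and every accuracy $\epsilon\le N^{-3/2}$, with a loss of at most $N^{o(1)}$.

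Behind it is a general principle, Theorem~\ref{t:general}: for a random matrix with a smooth density, the cost of an eigenvalue is at least proportional to the \emph{square} of the density of the eigenvalues around it. The entries may be dependent and the mean may be arbitrary.

We answer the second question for the top eigenvector of a real Gaussian sample covariance matrix. By Theorem~\ref{t:TW}, at accuracy $\epsilon=N^{-\alpha}$ the optimal halting time has the distribution of
\[
(N/\lambda_+)^{1/3}\Big[\big(\tfrac32\log\epsilon^{-1}\big)^{2/3}-\mathrm{TW}_1+o(1)\Big].
\]
Here $\lambda_+$ is the upper edge of the spectrum and $\mathrm{TW}_1$ is a Tracy--Widom variable. In contrast with \cite{DT2}, the spectral gap does not appear, and the limit law has finite moments of all orders.

\subsection{Relation to previous work and complexity theory}

The closest lower bounds are those of Simchowitz, El Alaoui and Recht \cite{SER} for the top eigenvectors of a spiked Gaussian matrix, and of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} for the smallest eigenvalue of a square Wishart matrix. Both use the fact that the unexplored part of a Gaussian matrix is again Gaussian, and we use this idea in Lemma~\ref{l:cond}. See \cite{Zh} for a recent application to low-rank approximation. A second method reduces adaptive algorithms to block Krylov methods when the dimension is large compared with the square of the number of products \cite{CDLLN,BN}. These works construct particular rotation-invariant hard instances. Here the ensemble is given, and it need not be invariant.

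Our one-step estimate adapts the proof of eigenvector delocalization by Erd\H{o}s, Schlein and Yau \cite{ESY}, with the coordinate vector replaced by the vector that the algorithm chooses. The new ingredients are a potential that records how much of a spectral window has been explored, and test vectors that make the estimate proportional to the current error. For Theorem~\ref{t:TW} we add a moment bound for the accumulated fluctuations that holds for every measurable strategy.

Our upper bounds use the Lanczos method. Classical estimates for it are in \cite{Saad,KW}; see also \cite{MMM}. We follow Saad \cite{Saad} in placing zeros of a trial polynomial at the leading eigenvalues, and in Section~\ref{s:TWupper} we use the potential-theoretic picture of Kuijlaars \cite{Kui}. For Gaussian matrices the scale $N^{1/3}$ is familiar from the tridiagonal models \cite{DE,EP,RRV}. Universality for the conjugate gradient and MINRES algorithms was proved in \cite{PT}.

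\subsection{Open questions}

We do not prove that the limit law of Theorem~\ref{t:TW} extends to non-Gaussian entries. For such entries our bounds match only up to constants, and for some $(i,\epsilon)$ only up to $N^{o(1)}$. The latter loss comes from the eigenvalue estimates that we use, and we expect that it can be removed. In exact arithmetic some smoothness is necessary (Remark~\ref{r:discrete}). It would be interesting to treat discrete entries when the products are returned in finite precision.

\section{Main results}

Throughout, $Y$ is a random real or complex $M\times N$ matrix with $M\ge N$, and $H=Y^*Y$. The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_N$, which reverses the order used in \cite{DT2}. The unit eigenvectors are $q_i$, and $p_i=Yq_i/\sqrt{\lambda_i}$.

An \emph{algorithm} proceeds by \emph{queries}. A right query selects $v$ and receives $Yv$. A left query selects $u$ and receives $Y^*u$. A product with $H$ can thus be formed with two queries. Each query, and the final output, is an arbitrary measurable function of the earlier answers and of an independent random seed. Arithmetic is exact, and the algorithm may depend on the law of $Y$.

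The algorithm \emph{computes $\lambda_i$ to accuracy $\epsilon$} if it outputs $\hat\lambda$ with $|\hat\lambda-\lambda_i|\le\epsilon$. It \emph{computes $q_i$ to accuracy $\epsilon$} if it outputs a unit vector $\hat q$ with $\sin\angle(\hat q,q_i)\le\epsilon$. An algorithm with a random halting time can be aborted after $k$ queries, so the bounds below also control the probability that it halts correctly by time $k$.

\begin{definition}\label{d:smooth}
A random element $Z$ of a finite-dimensional Euclidean space is \emph{$\sigma$-smooth} if it has a density $\exp(\phi(z)-\|z\|^2/2\sigma^2)$ with $\phi$ finite and convex.
\end{definition}

Complex spaces are regarded as real spaces, and matrices carry the Frobenius norm $\|\cdot\|_{\mathrm F}$ in this definition. A positive $C^2$ density $f$ is $\sigma$-smooth exactly when $\nabla^2\log f\ge-\sigma^{-2}$. The logistic law is an example. So is $A+\sigma G$, where $G$ is standard Gaussian and $A$ is any deterministic or independent random element. Smooth sample covariance matrices (SCMs) and the edge $\lambda_+$ are defined in Section~\ref{s:RMT}.

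The following scaling region contains that of \cite{DT2}.

\begin{condition}\label{c:scaling}
$0<\epsilon\le N^{-3/2}$.
\end{condition}

Put $\hat\imath=\min\{i,N+1-i\}$ and
\[
\sK=\min\big\{N,\ N^{1/3}(\hat\imath+\log\epsilon^{-1})^{2/3}\big\}.
\]

\begin{theorem}[Complexity]\label{t:main}
Let $H$ be a real or complex smooth SCM. Let $i=i(N)$, let $\epsilon=\epsilon(N)$ satisfy Condition~\ref{c:scaling}, and fix $0<\delta<1/3$.
\begin{enumerate}
\item[(a)] Suppose that $\hat\imath$ is bounded or that $\log\epsilon^{-1}\ge N^\delta$. Then there are constants $c,C>0$ with the following properties. Uniformly over all algorithms with at most $c\sK$ queries, the probability of computing $\lambda_i$ to accuracy $\epsilon$ tends to $0$, and the same holds for $q_i$. The Lanczos method with a Gaussian starting vector computes both to accuracy $\epsilon$ within $C\sK$ products with $H$, with probability tending to $1$.
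\item[(b)] Without the extra assumption in (a), the same statements hold with $N^{-\delta}\sK$ and $N^{\delta}\sK$ in place of $c\sK$ and $C\sK$.
\end{enumerate}
\end{theorem}

\begin{theorem}[General lower bound]\label{t:general}
There is an absolute constant $c>0$ such that the following holds. Let $Y$ be $\sigma$-smooth. Fix an index $i$, an integer $n\ge400$, and numbers $0<\ell\le n$, $0<\eta\le E/2$ and $\kappa\ge1$. Let $\mathcal E$ be the event that $\|H\|\le\kappa E$ and that $[E-\eta,E+\eta]$ contains at least $n$ eigenvalues of $H$, among them $\lambda_i$. If an algorithm makes $k$ queries, where
\[
1\le k\le c\,\frac{\sigma^2E\,n\,\ell}{\eta^2},
\]
then its outputs satisfy, for every $\epsilon>0$,
\begin{align}
\Prob\Big(\mathcal E,\ \sin^2\angle(\hat q,q_i)<\frac{e^{-\ell}}{3\kappa}\Big)&\le e^{-n},\label{e:vec}\\
\Prob\big(\mathcal E,\ |\hat\lambda-\lambda_i|\le\epsilon\big)&\le e^{-n}+6\kappa e^{\ell}\,\frac{\epsilon}{E}\Big(8MN+\frac{\kappa EN}{\sigma^2}\Big)^{1/2}.\label{e:val}
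\end{align}
\end{theorem}

Let $F_1$ be the Tracy--Widom distribution function for real matrices.

\begin{theorem}[Limit law]\label{t:TW}
Let $H$ be the real Gaussian SCM. Fix $\alpha>0$ and $s\in\mathbb R$, and put
\[
\epsilon=N^{-\alpha},\qquad k=\Big\lfloor (N/\lambda_+)^{1/3}\Big[\big(\tfrac32\log\epsilon^{-1}\big)^{2/3}+s\Big]\Big\rfloor .
\]
Then
\[
\lim_{N\to\infty}\ \sup\ \Prob\big(\sin\angle(\hat q,q_1)\le\epsilon\big)=1-F_1(-s),
\]
where the supremum is over all algorithms that access the data only through $k$ products with $H$. The Lanczos method with a Gaussian starting vector attains the limit.
\end{theorem}

\begin{remark}\label{r:discrete}
The lower bounds fail for Bernoulli entries. In that case $MH$ has integer entries in $[-M,M]$, and its product with the single vector $((2M+1)^{a})_{a=1}^N$ determines all of them.
\end{remark}

Section~\ref{s:RMT} collects the random matrix estimates. Section~\ref{s:alg} describes the state of an arbitrary algorithm and recalls the Lanczos method. The theorems are proved in Section~\ref{s:proofs}. The proof of Theorem~\ref{t:general} uses nothing from Section~\ref{s:RMT}.

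We write $c,C$ for positive constants that depend on neither $N$ nor the algorithm. ``With high probability'' means with probability $1-o(1)$, uniformly in the algorithm. The orthogonal projection onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$, and $\|\cdot\|_p$ is the norm in $L^p(\Prob)$.

\section{Results from random matrix theory}\label{s:RMT}

\begin{definition}\label{d:SCM}
Fix $d\in(0,1)$ and let $M=\lfloor N/d\rfloor$. We call $H=Y^*Y$ an \emph{SCM} if the variables $V_{ab}=\sqrt M\,Y_{ab}$ are independent and satisfy
\[
\E V_{ab}=0,\qquad \E|V_{ab}|^2=1,\qquad \Prob(|V_{ab}|>t)\le\vartheta^{-1}e^{-t^{\vartheta}}\quad(t>1)
\]
for a fixed $\vartheta>0$. In the complex case we also require $\E V_{ab}^2=0$. The SCM is \emph{smooth} if all $V_{ab}$ are $\sigma_0$-smooth for a fixed $\sigma_0>0$.
\end{definition}

For a smooth SCM, $Y$ is $\sigma_0/\sqrt M$-smooth. With $d_N=N/M$ and $\lambda_\pm=(1\pm\sqrt{d_N})^2$, define
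\[
\cN(E)=\#\{a:\lambda_a\ge E\},\qquad
\cN_0(E)=N\int_E^\infty\frac{\sqrt{[(\lambda_+-u)(u-\lambda_-)]_+}}{2\pi d_Nu}\,\D u .
\]

\begin{theorem}[Pillai and Yin]\label{t:PY}
Let $H$ be an SCM.
\begin{enumerate}
\item[(i)] For every $\delta>0$, with probability $1-O(N^{-1})$, we have $\sup_E|\cN(E)-\cN_0(E)|\le N^\delta$, and the spectrum lies within $N^{-2/3+\delta}$ of $[\lambda_-,\lambda_+]$.
\item[(ii)] For fixed $r$, the variables $N^{2/3}\lambda_+^{-2/3}d_N^{-1/2}(\lambda_a-\lambda_+)$, $a\le r$, converge jointly in law to almost surely distinct limits. In the real case the first limit has distribution function $F_1$. The analogous statement holds at $\lambda_-$.
\item[(iii)] For every small $\delta_1>0$ there is $\delta_2>0$ with the following property. Let $E_1,E_2$ lie within $N^{-2/3+\delta_1}$ of the same edge, and let the first four derivatives of $F$ be bounded by a fixed constant. Then
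\[
\E F\Big(\frac1\pi\int_{E_1}^{E_2}\im\tr\big(H-u-\mathrm iN^{-2/3-\delta_1}\big)^{-1}\D u\Big)
\]
differs by $O(N^{-\delta_2})$ from its value for the Gaussian SCM over the same field.
\end{enumerate}
\end{theorem}

These statements are Theorems 3.1 and 3.3, Corollary 1.2, and the Green function comparison theorem in Section 4 of \cite{PY1}. Part (iii) is restated in \cite[Theorem 3.1]{PY2}. The limits in (ii) are distinct by \cite{RRV}.

Part (i) is too coarse for windows that hold only about $\log N$ eigenvalues, so we supplement it. The next lemma follows the approach of Dallaporta \cite{Dal}.

\begin{lemma}\label{l:gauss}
For real or complex Gaussian $Y$ with entries of variance $1/M$, $N/M\to d$, and $t>0$,
\[
\Prob\big(|\cN(E)-\cN_0(E)|\ge t+C\big)\le4\exp\Big(-\frac{t^2}{4\mathsf v+2t}\Big),
\]
where $\mathsf v=\min\{\cN_0(E),N-\cN_0(E)\}+C$. If $\cN_0(E)\le\sqrt N$, one may instead take $\mathsf v=C\log(2+\cN_0(E))$.
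\end{lemma}

\begin{proof}
In the complex case the eigenvalues form a determinantal process, so $\cN(E)$ is distributed as a sum of $N$ independent Bernoulli variables. Its mean is $\cN_0(E)+O(1)$, uniformly in $E$ \cite{GT}. This gives the first bound on its variance. When $\cN_0(E)\to\infty$ and $\cN_0(E)=o(N)$, the variance is $O(\log\cN_0(E))$ by Su \cite{Su}, which gives the second. Now apply Bernstein's inequality.

For the real case, superimpose the spectra of two independent unnormalized real Wishart matrices with dimensions $(M,N)$ and $(M+1,N+1)$. By Forrester and Rains \cite{FR}, the even-numbered points form the complex ensemble with dimensions $(M,N)$. Together with interlacing, this gives a coupling with $\cN+\cN'=2\cN^{\mathbb C}+O(1)$, where $\cN,\cN'$ are independent copies of the real count. So the square of each tail probability of $\cN$ is at most the corresponding tail probability of $\cN^{\mathbb C}$, with the threshold shifted by $O(1)$.
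\end{proof}

\begin{lemma}\label{l:count}
Let $H$ be an SCM and let $r=r(N)\to\infty$. With high probability, $|\cN(E)-\cN_0(E)|\le r^{3/4}$ for all $E$ with $\min\{\cN_0(E),N-\cN_0(E)\}\le r$.
\end{lemma}

\begin{proof}
Fix $\delta_1,\delta_2$ as in Theorem~\ref{t:PY}(iii). By part (i) we may assume $r\le N^{\min\{\delta_1,\delta_2\}/10}$. The two edges are treated alike, so consider the upper one. For $|E-\lambda_+|\le C(r/N)^{2/3}$, let $\widetilde\cN(E)$ be the argument of $F$ in (iii), with $E_1=E$ and $E_2=\lambda_++N^{-2/3+\delta_1}$.

Work on the event in (i), with $\delta=\delta_1/10$. An eigenvalue at distance $uN^{-2/3}$ from $E$, with $u\ge1$, contributes to $\widetilde\cN(E)$ and to $\cN(E)$ amounts that differ by at most $CN^{-\delta_1}\min\{u^{-1},N^{\delta_1}u^{-2}\}$. By (i) these differences sum to $O(N^{-\delta_1/2})$. Hence
\begin{equation}\label{e:sandwich}
\cN(E+N^{-2/3})-1\le\widetilde\cN(E)\le\cN(E-N^{-2/3})+1 .
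\end{equation}
A shift of $E$ by $N^{-2/3}$ changes $\cN_0(E)$ by $O(r^{1/3})$. For Gaussian entries, Lemma~\ref{l:gauss} therefore gives
\[
\Prob\big(|\widetilde\cN(E)-\cN_0(E)|>r^{2/3}\big)\le Ce^{-cr^{1/3}}+CN^{-1}.
\]
By (iii) with a smooth cutoff $F$, the same holds for $H$, with threshold $r^{2/3}+1$ and an extra error $O(N^{-\delta_2})$. Take a union bound over the $O(r^{2/3})$ relevant points of $\lambda_++N^{-2/3}\mathbb Z$, and use \eqref{e:sandwich} and monotonicity.
\end{proof}

\section{Fundamentals of the algorithms}\label{s:alg}

\subsection{An arbitrary algorithm}

Let $\cF_j$ be generated by the seed and the first $j$ answers. Let $P_j$ and $Q_j$ be the projections onto the orthogonal complements of the left and right query vectors used so far. Then $Y-P_jYQ_j$ is $\cF_j$-measurable. A query in the span of the earlier ones on the same side gives no information and can be skipped. So we may assume that each new query is a unit vector in $\ran P_j$ or $\ran Q_j$.

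Suppose that query $j+1$ is a right query $v$. Put
\[
y=Yv,\qquad W=Y(1-vv^*)Y^*,\qquad\text{so that}\qquad YY^*=W+yy^* .
\]
The vector $(1-P_j)y$ is $\cF_j$-measurable. Left queries are described in the same way with $Y^*$ in place of $Y$.

\begin{lemma}\label{l:cond}
Let $Y$ be $\sigma$-smooth. Given $\cF_j$, the block $P_jYQ_j$ is $\sigma$-smooth in the space of maps from $\ran Q_j$ to $\ran P_j$. Given $\cF_j$ and $Y(1-vv^*)$, the vector $P_jy$ is $\sigma$-smooth in $\ran P_j$. If $Y$ is a centered isotropic Gaussian matrix, both conditional laws are centered isotropic Gaussian with the same variance.
\end{lemma}

\begin{proof}
The restriction of a convex function to an affine subspace is convex. So if a $\sigma$-smooth vector is conditioned on one orthogonal projection, its complementary projection is $\sigma$-smooth. Given $\cF_j$, the next answer reveals exactly the projection of $P_jYQ_j$ onto an $\cF_j$-measurable subspace. The first claim follows by induction. Conditioning on $Y(1-vv^*)$ instead reveals the complementary projection, which gives the second. The Gaussian case is identical.
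\end{proof}

We use two identities. The first is the Schur complement formula for $\im z>0$. The second is the eigenvalue equation for $YY^*$.
\begin{align}
v^*(H-z)^{-1}v&=-\frac1{z\,(1+y^*(W-z)^{-1}y)},\label{e:schur}\\
(\lambda_a-W)p_a&=\sqrt{\lambda_a}\,(v^*q_a)\,y .\label{e:eig}
\end{align}

\subsection{The Lanczos method}

Let $b$ be a standard Gaussian vector independent of $H$, and write $b_a=q_a^*b$. With $k$ products, the Lanczos method computes the compression of $H$ to
\[
\mathcal K_k=\{f(H)b:\ f\text{ a polynomial},\ \deg f<k\}.
\]
The eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of the compression satisfy $\theta_a\le\lambda_a$. For $i\le(N+1)/2$ the output is $\theta_i$ and its eigenvector. For larger $i$ one counts from the bottom.

\section{Proofs of the main theorems}\label{s:proofs}

\subsection{Technical lemmas}

\begin{lemma}\label{l:ball}
Let $Z$ be $\sigma$-smooth, and let $B$ be a linear map with at least $D$ singular values that are $\ge\varsigma$. For every vector $h$ and $t>0$,
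\[
\Prob\big(\|BZ+h\|\le t\varsigma\sigma\sqrt D\big)\le(\sqrt e\,t)^D .
\]
\end{lemma}

\begin{proof}
The event confines the projection of $Z$ onto a fixed real $D$-dimensional subspace to a fixed ball of radius $t\sigma\sqrt D$. Condition on the complementary projection. By convexity the conditional density satisfies
\begin{equation}\label{e:mid}
f(z+u)+f(z-u)\ge2f(z)e^{-\|u\|^2/2\sigma^2}.
\end{equation}
Integrating over $u$ gives $f\le(2\pi\sigma^2)^{-D/2}$. The unit ball has volume at most $(2\pi e/D)^{D/2}$.
\end{proof}

The next proof uses the interlacing argument of Nguyen, Tao and Vu \cite{NTV}.

\begin{lemma}\label{l:gap}
For a smooth SCM, $\min_a(\lambda_a-\lambda_{a+1})\ge N^{-4}$ with high probability.
\end{lemma}

\begin{proof}
We may assume $\lambda_N\ge\lambda_-/2$. Suppose $\lambda_a-\lambda_{a+1}<N^{-4}$, and choose a coordinate vector $v$ with $|v^*q_a|\ge N^{-1/2}$. The $a$th eigenvalue of the corresponding $W$ lies in $[\lambda_{a+1},\lambda_a]$. Pairing \eqref{e:eig} with its eigenvector $e$ gives $|e^*y|\le CN^{-7/2}$. For fixed $a$ and $v$ this has probability $O(N^{-3})$ by Lemma~\ref{l:ball}, since $e$ and $y$ are independent. There are at most $N^2$ pairs $(a,v)$.
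\end{proof}

\subsection{Main estimate for an arbitrary algorithm}

\begin{proposition}\label{p:main}
There is an absolute constant $c_1>0$ such that the following holds. Let $Y,n,\ell,\eta,E$ be as in Theorem~\ref{t:general}, let $I=[E-\eta,E+\eta]$, and let $k\le c_1\sigma^2En\ell/\eta^2$. Outside an event of probability at most $e^{-n}$, if $I$ contains at least $n$ eigenvalues of $H$, then
\[
\|P_kp_a\|^2+\|Q_kq_a\|^2\ge e^{-\ell}\qquad\text{for every }\lambda_a\in I .
\]
\end{proposition}

\begin{proof}
Let $g(u)=\eta^2/((u-E)^2+\eta^2)=\eta\im(u-E-\mathrm i\eta)^{-1}$. We describe a step $j\to j+1$ with a right query $v$, and write $P=P_j$. Left queries are symmetric. For a skipped query, the variable $\xi_j$ below is set to $0$.

\emph{Step 1: test vectors.} Let $\mathcal A_j$ be the event that $W$ has at least $n-1$ eigenvalues in $I$ and that
\[
\tr g(W)(1-P)\le n/100 .
\]
It is determined by $\cF_j$ and $W$. Assume that it holds.

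Let $\mathcal S$ be the spectral subspace of $W$ for $I$. Since $\Pi_{\mathcal S}\le2g(W)$, we have $\tr\Pi_{\mathcal S}(1-P)\le n/50$. So the compression of $P$ to $\mathcal S$ has at most $n/25$ eigenvalues below $1/2$. Its nonzero eigenvalues are those of $P\Pi_{\mathcal S}P$. Hence there is a subspace $\mathcal R\subset\ran P$ with
\[
\dim\mathcal R\ge n-1-n/25,\qquad\|\Pi_{\mathcal S}f\|^2\ge\tfrac12\|f\|^2\quad(f\in\mathcal R).
\]

Fix a deterministic set $\mathcal Z\subset I$ of at most $e^{2n}$ points that is $\eta e^{-n}$-dense in $I$. By avoiding countably many values, we arrange that almost surely no point of $\mathcal Z$ is an eigenvalue of $W$ at any step. For $\zeta\in\mathcal Z$ put $\cT_\zeta=(W-\zeta)^{-1}\mathcal R$. If $t=(W-\zeta)^{-1}f$ with $f\in\mathcal R$, then $\|t\|\ge\|\Pi_{\mathcal S}f\|/2\eta$. Therefore
\begin{equation}\label{e:test}
(W-\zeta)t\in\ran P,\qquad\|(W-\zeta)t\|\le3\eta\|t\|\qquad(t\in\cT_\zeta).
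\end{equation}
In particular $\|(W-E)t\|\le4\eta\|t\|$, that is, $t^*g(W)^{-1}t\le17\|t\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:17}
\Pi_{\cT_\zeta}\le17\,g(W).
\end{equation}
So the compression of $P$ to $\cT_\zeta$ has at most $34n/100$ eigenvalues below $1/2$. It follows that $\Pi_{\cT_\zeta}P$ has at least $0.62n-1\ge\lceil n/2\rceil$ singular values that are $\ge2^{-1/2}$.

\emph{Step 2: the answer has a large projection on the test vectors.} Condition on $\cF_j$ and $Y(1-vv^*)$. On $\mathcal A_j$, Lemmas~\ref{l:cond} and \ref{l:ball} show that $\|\Pi_{\cT_\zeta}y\|\le t\sigma\sqrt n$ has conditional probability at most $(4t)^{n/2}$. Define
\[
\xi_j=\mathbf 1_{\mathcal A_j}\max_{\zeta\in\mathcal Z}\frac{\sigma^2n}{\|\Pi_{\cT_\zeta}y\|^2}.
\]
A union bound gives $\Prob(\xi_j\ge u)\le(u_0/u)^{n/4}$ with $u_0=16e^8$. Hence $\E\xi_j^{n/8}\le2u_0^{n/8}$. By the inequalities of Minkowski and Markov,
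\begin{equation}\label{e:sumxi}
\sum_{j<k}\xi_j\le C_0k,\qquad C_0=e^{16}u_0,
\end{equation}
outside an event of probability $2e^{-2n}\le e^{-n}$.

From now on assume \eqref{e:sumxi}, and assume that $I$ contains at least $n$ eigenvalues. Put $\rho=\eta^2/(\sigma^2En)$ and $c_1=1/(3400\,C_0)$. Then $\rho\sum_j\xi_j\le\ell/3400$.

\emph{Step 3: the window stays mostly unexplored.} Consider the potential
\[
\Phi_j=\tr g(YY^*)(1-P_j)+\tr g(H)(1-Q_j),\qquad\Phi_0=0 .
\]
Suppose $\Phi_j\le n/200$. The matrix $g(W)-g(YY^*)$ has rank at most $2$ and norm at most $1$, so $\tr g(W)(1-P)\le n/200+2\le n/100$. By interlacing, $W$ has at least $n-1$ eigenvalues in $I$. Thus $\mathcal A_j$ holds. By \eqref{e:schur} with $z=E+\mathrm i\eta$, and by \eqref{e:17},
\[
\Phi_{j+1}-\Phi_j=v^*g(H)v\le\frac{\eta^2}{E\,y^*g(W)y}\le17\rho\,\xi_j .
\]
The sum of the right-hand sides is at most $n/200$. By induction, $\mathcal A_j$ holds at every step.

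\emph{Step 4: the error decreases slowly.} Fix $\lambda_a\in I$ and choose $\zeta\in\mathcal Z$ with $|\zeta-\lambda_a|\le\eta e^{-n}$. Pair \eqref{e:eig} with the unit vector in the direction of $\Pi_{\cT_\zeta}y$. By \eqref{e:test},
\[
\sqrt{\lambda_a}\,|v^*q_a|\,\|\Pi_{\cT_\zeta}y\|\le3\eta\|P_jp_a\|+\eta e^{-n}.
\]
Let $s_j=\|P_jp_a\|^2+\|Q_jq_a\|^2+e^{-2n}$. A right query leaves $P_j$ unchanged, and $\lambda_a\ge E/2$. Hence
\[
s_j-s_{j+1}=|v^*q_a|^2\le20\rho\,\xi_j\big(\|P_jp_a\|^2+e^{-2n}\big)\le20\rho\,\xi_j\,s_{j+1}.
\]
Since $s_0\ge2$, we get $s_k\ge2\exp(-20\rho\sum_j\xi_j)\ge2e^{-\ell}$. Finally, $e^{-2n}\le e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Take $c=c_1/3$. On $\mathcal E$ we have $\|Y\|^2/\lambda_i\le2\kappa$. Since $Y$ has a density, the spectrum of $H$ is almost surely simple.

To prove \eqref{e:vec}, append the right query $\hat q$ and the left query $Y\hat q$. After these at most $3k$ queries,
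\[
\|Pp_i\|^2+\|Qq_i\|^2\le(2\kappa+1)\sin^2\angle(\hat q,q_i)
\]
on $\mathcal E$, and Proposition~\ref{p:main} applies.

To prove \eqref{e:val}, first append the left query $Yv$ for each right query $v$. Let $P,Q,\cF$ describe the state at this moment. Then $PY=PYQ$. Next append the right query $Y^*u$ for each left query $u$. This makes at most $3k$ queries in total, and the final right projection $Q'$ satisfies
\[
\sqrt{\lambda_i}\,\|Q'q_i\|=\|Q'Y^*Pp_i\|\le\|Y\|\,\|Pp_i\| .
\]
By Proposition~\ref{p:main}, on $\mathcal E$ and outside an event of probability $e^{-n}$,
\begin{equation}\label{e:lefttail}
\|Pp_i\|^2\ge e^{-\ell}/3\kappa .
\end{equation}

Condition on $\cF$. The block $G=PY$ is $\sigma$-smooth in a space of real dimension $D\le2MN$. We may assume $D\ge1$, since otherwise \eqref{e:lefttail} fails. Write $G=r\Theta$ with $\|\Theta\|_{\mathrm F}=1$, and condition also on $\Theta$. Then $\hat\lambda$ is fixed, and
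\[
H=Y^*(1-P)Y+r^2\Theta^*\Theta
\]
depends only on $r$. So $\lambda_i(r)$ is nondecreasing and locally Lipschitz. On $\mathcal E$ we have $r^2\le\tr H\le\kappa EN$. If \eqref{e:lefttail} also holds, then
\[
r\lambda_i'(r)=2\|Gq_i\|^2=2\lambda_i\|Pp_i\|^2\ge Ee^{-\ell}/3\kappa .
\]

The conditional density $f$ of $r$ is proportional to $r^{D-1}\exp(\phi(r)-r^2/2\sigma^2)$ with $\phi$ convex. Fix $r_0>0$ and put $A=4D/r_0^2+\sigma^{-2}$. Then $\log f(r)+Ar^2/2$ is convex on $[r_0/2,\infty)$. Integrating the analogue of \eqref{e:mid} over $0\le u\le A^{-1/2}\le r_0/2$ gives $f(r_0)\le\sqrt A$. So $rf(r)\le(8MN+\kappa EN/\sigma^2)^{1/2}$ in the relevant range. The conditional probability that $\mathcal E$, \eqref{e:lefttail} and $|\lambda_i-\hat\lambda|\le\epsilon$ all hold is therefore at most
\[
\frac{3\kappa e^\ell}{E}\Big(8MN+\frac{\kappa EN}{\sigma^2}\Big)^{1/2}\int_0^\infty\mathbf 1_{\{|\lambda_i(r)-\hat\lambda|\le\epsilon\}}\,\lambda_i'(r)\,\D r .
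\]
The integral is at most $2\epsilon$.
\end{proof}

\subsection{Main estimates for sample covariance matrices}

We prove Theorem~\ref{t:main} for $i\le(N+1)/2$. For the other indices, reverse the direction of the spectral axis. Write $L=\log\epsilon^{-1}$, and let $c_0>0$ be a small constant.

\begin{proof}[Proof of the lower bounds]
Put $\ell=\min\{L/4,c_0N\}$. In case (a) let $n=\lceil\ell\rceil$. In case (b) let $n=\lceil\max\{\ell,N^\delta\}\rceil$. Define $\gamma_a$ by $\cN_0(\gamma_a)=a$.

With high probability $|\cN-\cN_0|\le n$ on $[\gamma_{i+2n},\infty)$. This follows from Lemma~\ref{l:count} if $i$ is bounded, and from Theorem~\ref{t:PY}(i) in the remaining cases. Hence $\lambda_{i+n}\ge\gamma_{i+2n}$, and $\lambda_i\le\gamma_{i-2n}$ if $i>2n$. Also $\lambda_1\le\lambda_++(n/N)^{2/3}$ with high probability, by Theorem~\ref{t:PY}(ii). The limiting density vanishes like a square root at the edge. So $\lambda_i,\dots,\lambda_{i+n}\in[E-\eta,E+\eta]$, where
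\[
E=\gamma_i,\qquad\eta=Cn\,N^{-2/3}(i+n)^{-1/3}.
\]
For small $c_0$ we have $\eta\le E/2$. The event $\mathcal E$ of Theorem~\ref{t:general} then holds with high probability, with $\kappa=5/\lambda_-$.

As $\sigma^2=\sigma_0^2/M$, that theorem applies to every $k$ up to
\[
c\,\frac{n\ell}{N\eta^2}\ge c'\,\frac\ell n\,N^{1/3}(i+n)^{2/3}\ge c''\,\frac\ell n\,\sK .
\]
The last expression is at least $c''\sK/2$ in case (a), and at least $N^{-\delta}\sK$ for large $N$ in case (b). Finally $e^{\ell}\le\epsilon^{-1/4}$. Hence $\epsilon^2<e^{-\ell}/3\kappa$ for large $N$, so \eqref{e:vec} applies. The right side of \eqref{e:val} is at most $e^{-n}+C\epsilon^{3/4}N$, which tends to $0$ by Condition~\ref{c:scaling}.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Case (b) follows from case (a) applied to $\min\{\epsilon,e^{-N^\delta}\}$, so consider (a). Let $n=i+\lceil L\rceil$, and note that $e^n\ge N$. If $n>c_0N$, then $\sK\ge cN$, and $\mathcal K_N$ is almost surely the whole space. So assume $n\le c_0N$.

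Choose $\eta\asymp(n/N)^{2/3}$ with $\cN_0(\lambda_+-\eta/2)=2n$, and let $r=\cN(\lambda_+-\eta)$. By Lemma~\ref{l:count} and Theorem~\ref{t:PY}(ii), the following hold with high probability:
\begin{itemize}
\item $n<r\le Cn$, and $|\lambda_a-\lambda_+|\le\eta/2$ for $a\le i$;
\item an interval of length $2t\eta$ contains at most $Cnt+Cn^{3/4}$ of $\lambda_1,\dots,\lambda_r$;
\item for $a\le i$, every other eigenvalue is at distance at least $\eta n^{-C}$ from $\lambda_a$.
\end{itemize}
The last item follows from Theorem~\ref{t:PY}(ii) if $i$ is bounded, and from Lemma~\ref{l:gap} if $n\ge N^\delta$. Consequently, for $a\le i$,
\begin{equation}\label{e:product}
\sum_{a'\le r,\ a'\ne a}\log\frac{\eta}{|\lambda_a-\lambda_{a'}|}\le\int_{n^{-C}}^1(Cnt+Cn^{3/4})\frac{\D t}t\le Cn .
\end{equation}

Let $\mathsf T_h$ be the Chebyshev polynomial of degree $h=\lceil C_1\eta^{-1/2}\rceil$, where $C_1$ is a large constant. Put
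\[
u(\lambda)=1+\frac{\lambda-\lambda_++\eta}4,\qquad
\psi(\lambda)=\frac{\mathsf T_h(u(\lambda))-1}{u(\lambda)-1},
\]
\[
f_a(\lambda)=\prod_{a'\le r,\ a'\ne a}\big[(\lambda-\lambda_{a'})\,\psi(\lambda)\big].
\]
At an eigenvalue $\lambda<\lambda_+-\eta$ we have $u\in[-1,1)$, and so $|\psi|\le\min\{h^2,2/(1-u)\}$. Also $|\lambda-\lambda_{a'}|\le2\eta+4(1-u)$. Thus each factor of $f_a$ is at most $CC_1^2$ there. For $a\le i$ we have $\eta/8\le u(\lambda_a)-1\le\eta$, and so $\psi(\lambda_a)\ge e^{cC_1}/\eta$. By \eqref{e:product}, for $C_1$ large,
\[
\max_{a'\ne a}\Big|\frac{f_a(\lambda_{a'})}{f_a(\lambda_a)}\Big|\le(CC_1^2e^{-cC_1})^{r-1}e^{Cn}\le e^{-10n}.
\]

The degree of $f_a$ is less than $rh\le C\sK$. With high probability $\|b\|/\min_a|b_a|\le N^2$. Hence, for $k=\lceil C\sK\rceil$,
\[
\dist(q_a,\mathcal K_k)\le e^{-8n}\qquad(a\le i).
\]
The min--max principle now gives $0\le\lambda_a-\theta_a\le C\sqrt N\,e^{-8n}\le e^{-7n}$ for $a\le i$. In particular $\lambda_i$ is computed to accuracy $\epsilon$.

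By this bound, Lemma~\ref{l:gap} and $\theta_{i+1}\le\lambda_{i+1}$, every $\theta_a$ with $a\ne i$ is at distance at least $N^{-4}/2$ from $\lambda_i$. The vector $\Pi_{\mathcal K_k}q_i$ is an approximate eigenvector of the compression, with eigenvalue $\lambda_i$ and residual at most $\|H\|e^{-8n}$. So the output satisfies $\sin\angle(\hat q,q_i)\le CN^4e^{-8n}\le\epsilon$.
\end{proof}

\subsection{The sharp lower bound for Gaussian data}

For the rest of the paper $H$ is the real Gaussian SCM. Put $\lambda_a=0$ for $N<a\le M$, and set
\[
m=(N/\lambda_+)^{1/3},\qquad\omega=\frac{\sqrt{d_N}}{m^2},\qquad\Lambda_a=\frac{\lambda_+-\lambda_a}{\omega},\qquad x=\frac km .
\]
Then $\lambda_+/(M\omega^2)=m$, and $-\Lambda_1$ converges in law to $F_1$. We assume $x\asymp(\log N)^{2/3}$. Lemma~\ref{l:gauss} gives, for every $p\ge1$,
\begin{equation}\label{e:countmom}
\big\|\#\{a\le M:\Lambda_a\le u\}\big\|_p\le C_p(1+u_+)^{3/2}.
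\end{equation}
By this and Theorem~\ref{t:PY}(ii), the event
\[
\Omega=\Big\{|\Lambda_1|\le\log x,\quad\Lambda_2-\Lambda_1\ge2/x,\quad\sum_{a=2}^M(\Lambda_a-\Lambda_1)^{-2}\le x^3\Big\}
\]
holds with high probability. Call an event \emph{rare} if its probability is $O(x^{-D})$ for every $D$, uniformly in the algorithm and the step.

We carry out each product with $H$ as a right query $v$ followed by the left query $Yv$. From now on the index $j$ counts products. By adding products if necessary, we may assume that $v_1,\dots,v_k$ are orthonormal. Then $P_jY=P_jYQ_j$.

\begin{proposition}\label{p:sharp}
For every algorithm, with high probability,
\[
\log\|Q_kq_1\|^{-2}\le\tfrac43(x-\Lambda_1)^{3/2}+x^{2/5}.
\]
\end{proposition}

\begin{proof}
Fix $j<k$, and write $v=v_{j+1}$, $P=P_j$ and
\[
s_j=\|Q_jq_1\|^2,\qquad s_{j+1}=(1-\alpha_j)s_j .
\]
Let $\hat W=(\lambda_+-W)/\omega$ have eigenvalues $\mu_1\le\mu_2\le\cdots$ and lowest eigenvector $e$. Then $\mu_a\ge\Lambda_a$. Decompose
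\[
\hat y=\sqrt M\,Yv=w+h,\qquad w=w_j=P\hat y,
\]
and put $G=G_j=PYQ_{j+1}$. By Lemma~\ref{l:cond}, given $\cF_j$, the vector $w$ is standard Gaussian in $\ran P$, and $G$ is an independent $(M-j)\times(N-j-1)$ Gaussian matrix with entries of variance $1/M$. The matrix $W$ is determined by $\cF_j$ and $G$.

Let $X(\zeta)=(\hat W-\zeta)^{-1}\hat y$ and $\Sigma(\zeta)=\hat y^*X(\zeta)$. Only steps with $\alpha_j>0$ need to be estimated. For these, $\Lambda_1<\mu_1$ because $\lambda_1$ is simple. Put $X=X(\Lambda_1)$ and $m'=m\lambda_1/\lambda_+$. Then \eqref{e:eig} gives
\begin{equation}\label{e:onestep}
\Sigma(\Lambda_1)=M\omega,\qquad\|X\|^{-2}=m'\alpha_js_j,\qquad m'\alpha_j\le\|PX\|^{-2}.
\end{equation}
The last inequality uses $\|Pp_1\|=\|PYQ_jq_1\|/\|Y\|\le\sqrt{s_j}$.

The compression of $\hat W$ to $\ran P$ is $(\lambda_+-GG^*)/\omega$. Let $\cN^{(j)}(u)$ be the number of its eigenvalues that are at most $u$. The upper Marchenko--Pastur edge for $GG^*$ is
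\[
\big(\sqrt{M-j}+\sqrt{N-j-1}\big)^2/M=\lambda_+-\omega j/m+O(N^{-1}).
\]
So Lemma~\ref{l:gauss} and a union bound show that, outside a rare event,
\begin{equation}\label{e:clock}
\sup_{u\le x^{10}}\Big|\cN^{(j)}(u)-\frac2{3\pi}(u-j/m)_+^{3/2}\Big|\le x^{1/100}.
\end{equation}

Finally, let $\Pi$ project onto $\ran P\cap e^\perp$. Let $R(\zeta)$ equal $(\hat W-\zeta)^{-1}$ on $e^\perp$ and $0$ on $e$. Then $\Pi X(\zeta)=\Pi R(\zeta)\hat y$, and $0\le R(\zeta)\le x$ for $\zeta\le\mu_2-1/x$. Let $\mathcal G$ be generated by $\cF_j$, $G$ and $(P-\Pi)w$. Given $\mathcal G$, the vector $\Pi w$ is standard Gaussian in $\ran\Pi$.

\emph{Step 1: a crude bound.} We claim that with high probability
\begin{equation}\label{e:crude}
m\alpha_j\le x^7\qquad\text{for all }j<k .
\end{equation}
Let $D=\lceil x^3\rceil\asymp\log^2N$. By Lemma~\ref{l:gauss}, $\cN^{(j)}(x^3)\ge D+1$ with probability $1-O(N^{-5})$. In that case, for $|\zeta|\le x$ with $\zeta\le\mu_2-1/x$, the matrix
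\[
\Pi R(\zeta)\Pi\ge\big(\Pi(\hat W-\zeta)\Pi\big)^{-1}\qquad\text{on }\ran\Pi
\]
has at least $D$ eigenvalues that are $\ge1/(2x^3)$. By Lemma~\ref{l:ball}, $\|\Pi R(\zeta)\hat y\|\ge x^{-3}$ with probability $1-O(N^{-5})$. Take a union bound over $j$ and over $\zeta\in N^{-1}\mathbb Z$. On $\Omega$ the derivative of $R(\zeta)\hat y$ is $O(x^2\sqrt N)$ for $\zeta\le\Lambda_1$. Hence $\|PX\|\ge x^{-3}/2$, and \eqref{e:crude} follows from \eqref{e:onestep}.

\emph{Step 2: removing the dependence of $\Lambda_1$ on $w$.} Let
\[
\bar\Sigma(\zeta)=\E[\Sigma(\zeta)\mid\mathcal G],\qquad\beta(\zeta)^2=\E[\|\Pi X(\zeta)\|^2\mid\mathcal G].
\]
With $\tau=x^{11}$ and $\zeta_*=\min\{\mu_1,\mu_2-1/x\}$, define the $\mathcal G$-measurable number
\[
\zeta_0=\sup\{\zeta<\zeta_*:\ \bar\Sigma(\zeta)-\tau\beta(\zeta)\le M\omega\}.
\]
If $\zeta_0=\mu_1$, then necessarily $e^*\hat y=0$, and $X(\cdot)$ and $\Sigma$ extend continuously to $\zeta_0$. Write $\beta=\beta(\zeta_0)$. By continuity $\bar\Sigma(\zeta_0)-\tau\beta\le M\omega$, with equality unless $\zeta_0=\zeta_*$.

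As functions of $\Pi w$, the quantity $\Sigma(\zeta_0)$ has gradient $2\Pi X(\zeta_0)$, and $\|\Pi X(\zeta_0)\|$ is $x$-Lipschitz. By the Gaussian Poincar\'e inequality and Chebyshev's inequality, with probability $1-O(x^{-22})$,
\begin{equation}\label{e:cheb}
|\Sigma(\zeta_0)-\bar\Sigma(\zeta_0)|\le\tau\beta,\qquad\beta\le\|\Pi X(\zeta_0)\|+2\tau x .
\end{equation}

Assume that $\Omega$, \eqref{e:crude} and \eqref{e:cheb} hold, and that
\begin{equation}\label{e:standing}
s_j\le x^{-100},\qquad\alpha_j>0,\qquad\|PX\|\le1 .
\end{equation}
Then $\|X\|\ge x^{45}$ by \eqref{e:onestep}. Moreover $\zeta_0\ge\Lambda_1$. This is clear if $\zeta_0=\zeta_*$, and otherwise it follows from $\Sigma(\zeta_0)\ge M\omega=\Sigma(\Lambda_1)$. Since $\Sigma$ is convex and $\Sigma'(\Lambda_1)=\|X\|^2$,
\[
(\zeta_0-\Lambda_1)\|X\|^2\le\Sigma(\zeta_0)-M\omega\le2\tau\beta .
\]
By the resolvent identity,
\[
\|\Pi X(\zeta_0)-\Pi X\|=(\zeta_0-\Lambda_1)\|\Pi R(\zeta_0)X\|\le2\tau x\beta/\|X\| .
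\]
Inserting this in \eqref{e:cheb} gives $\beta\le1+\beta/2+2\tau x$, so $\beta\le6\tau x$. Hence
\begin{equation}\label{e:frozen}
0\le\zeta_0-\Lambda_1\le x^{-10},\qquad\|PX\|\ge\|\Pi R(\zeta_0)(w+h)\|-x^{-10}.
\end{equation}

\emph{Step 3: reduction to a quadratic form.} Fix a smooth positive nonincreasing function $\varphi$ that is constant on $(-\infty,1/4]$, equals $u^{-2}$ on $[1/2,\infty)$, and satisfies $\varphi(u)\le u^{-2}$ for $u>0$. Let $\varphi_T(u)=T^{-2}\varphi(u/T)$. Since $\varphi$ is bounded and $\varphi^{-1/2}$ is Lipschitz,
\begin{equation}\label{e:divdiff}
|\varphi_T(u)-\varphi_T(u')|\le CT^{-1}|u-u'|\sqrt{\varphi_T(u)\varphi_T(u')} .
\end{equation}

We make the following definitions for each deterministic $\zeta$ in the grid $x^{-10}\mathbb Z\cap[-2\log x,2\log x]$. Let $T=T_j$ be the largest number of the form $2^rx^{1/4}$, $r\in\mathbb Z$, that does not exceed $\max\{j/m,x^{1/4}\}$. Let
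\[
t_j=\max\{j/m,x^{1/4}\}-\zeta\in[T/2,3T].
\]
Let $z=\lambda_+-\omega\zeta$ and $B=(1-P)Y(1-vv^*)$. When $z>\|B\|^2$, the Schur complement of $\hat W-\zeta$ on $\ran P$ is
\[
K=(z-G\Gamma G^*)/\omega,\qquad\Gamma=Q_{j+1}\,z(z-B^*B)^{-1}Q_{j+1}\ge Q_{j+1}.
\]
Both $B$ and $\Gamma$ are $\cF_j$-measurable. Put $A_j=\varphi_T(K)$ if $z>\|B\|^2$ and $\|\Gamma\|\le10$, and put $A_j=0$ otherwise. Set
\[
\chi_j=t_j\,(w_j^*A_jw_j-\tr A_j).
\]

The grid has $O(x^{11})$ points, so a rare event can be discarded for all of them at once. Under the assumptions of Step 2, let $\zeta$ be the largest grid point strictly below $\Lambda_1$. Then $z>\|Y\|^2$, $K>0$ and $K^{-1}=P(\hat W-\zeta)^{-1}P$. If $f$ is a top unit eigenvector of $\Gamma$, then $\|\Gamma\|\|Gf\|^2\le z\le5$. Outside a rare event $\|Gf\|^2\ge1/2$, and so $A_j=\varphi_T(K)\le K^{-2}$.

On $\Omega$ we have $\tr R(\zeta)^2\le x^3$, so $\|R(\zeta)w\|\le x^2$ outside a rare event. Thus $\|(R(\zeta_0)-R(\zeta))w\|\le2x^{-7}$. Also $\Pi R(\zeta)w=\Pi K^{-1}w$. Let $\mathcal L$ be the span of $Pe$ and $\Pi R(\zeta_0)h$. By \eqref{e:frozen},
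\[
\|PX\|+3x^{-7}\ge\dist(K^{-1}w,\mathcal L)\ge\dist\big(A_j^{1/2}w,\,A_j^{1/2}K\mathcal L\big).
\]
For each grid point, the subspace $A_j^{1/2}K\mathcal L$ is $\mathcal G$-measurable and has dimension at most $2$. The field $\mathcal G$ contains at most one Gaussian coordinate of $w$, and $\|A_j\|\le CT^{-2}$. Hence, outside a rare event, the projection of $A_j^{1/2}w$ on this subspace has squared norm at most $x^{1/100}T^{-2}$.

Next, $K\le(\lambda_+-GG^*)/\omega-\zeta$ and $\varphi_T$ is nonincreasing. So \eqref{e:clock} and an integration by parts give
\[
\tr A_j\ge\int_0^\infty\frac{\sqrt u\,\D u}{\pi(u+t_j)^2}-\frac{Cx^{1/100}}{T^2}=\frac1{2\sqrt{t_j}}-\frac{Cx^{1/100}}{T^2}.
\]
Altogether,
\begin{equation}\label{e:quad}
\|PX\|^2\ge\frac1{2\sqrt{t_j}}+\frac{\chi_j}{t_j}-\frac{Cx^{1/100}}{T_j^2}.
\end{equation}

\emph{Step 4: the fluctuations cancel.} We show that with high probability, for every grid point,
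\begin{equation}\label{e:cancel}
\Big|\frac1m\sum_{j<k}\chi_j\Big|\le x^{0.39}.
\end{equation}
In this step $\zeta$ is a fixed grid point, and no event is assumed.

Let $u>0$ and $f^*Kf<u\|f\|^2$. By the definition of the Schur complement, $f$ extends linearly to a vector $\tilde f$ with $P\tilde f=f$ and $\tilde f^*(\hat W-\zeta)\tilde f=f^*Kf<u\|\tilde f\|^2$. So $K$ has at most $\#\{a:\Lambda_a\le\zeta+u\}$ eigenvalues below $u$. By \eqref{e:countmom}, $\|\tr A_j\|_p\le C_pT^{-1/2}$ and $\|\tr A_j^2\|_p\le C_pT^{-5/2}$. The moment bounds for Gaussian quadratic forms then give
\begin{equation}\label{e:mom1}
\|\chi_j\|_p+\big\|\,\|t_jA_jw_j\|\,\big\|_p\le C_pT^{-1/4}.
\end{equation}

Let $\mathcal D_j$ be the gradient of $\chi_j$ with respect to $\sqrt M\,G_j$, with $\Gamma$ and $w_j$ held fixed. In an eigenbasis of $K$, the derivative of $\varphi_T(K)$ is given by the divided differences of $\varphi_T$. So by \eqref{e:divdiff}, the gradient of $\chi_j$ with respect to $K$ has Frobenius norm at most $C(w_j^*A_jw_j+\tr A_j)$. Since $\omega\sqrt M\asymp m^{-1/2}$, $\|\Gamma\|\le10$, and $\|G_j\|$ has bounded moments,
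\begin{equation}\label{e:mom2}
\big\|\,\|\mathcal D_j\|_{\mathrm F}\,\big\|_p\le C_p\,m^{1/2}T^{-1/2}.
\end{equation}

Now let $i<j$, and vary $w_j$ with $\cF_j$ and $G_j$ fixed. Then $A_j$ does not change. The variable $\chi_i$ changes only through the term $w_jv_{j+1}^*$ in $\sqrt M\,G_i$. Thus $\nabla_{w_j}\chi_i=P_j\mathcal D_iv_{j+1}$. No derivative falls on the strategy. The vectors $v_{j+1}$ are orthonormal, so
\begin{equation}\label{e:bessel}
\sum_{j>i}\|\nabla_{w_j}\chi_i\|^2\le\|\mathcal D_i\|_{\mathrm F}^2 .
\end{equation}

Fix $T$ and an integer $p\ge1$. Let $J$ be an interval of $l$ indices on which $T_j=T$. Let $S_j=\sum_{i\in J,\,i<j}\chi_i$, let $S_J$ be the sum over all of $J$, and let $S_*$ be the largest absolute value among these sums. Taylor's theorem gives
\[
S_J^{2p}\le2p\sum_{j\in J}S_j^{2p-1}\chi_j+2p^2S_*^{2p-2}\sum_{j\in J}\chi_j^2 .
\]
Gaussian integration by parts in $w_j$ gives
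\[
\E\big[S_j^{2p-1}\chi_j\big]=(2p-1)\,\E\big[S_j^{2p-2}\langle\nabla_{w_j}S_j,\,t_jA_jw_j\rangle\big].
\]
By \eqref{e:bessel}, followed by H\"older's inequality, \eqref{e:mom1} and \eqref{e:mom2},
\begin{align*}
\E S_J^{2p}&\le C_p\,\E\Big[S_*^{2p-2}\Big(\sum_{i\in J}\|\mathcal D_i\|_{\mathrm F}\Big(\sum_{j\in J}\|t_jA_jw_j\|^2\Big)^{1/2}+\sum_{j\in J}\chi_j^2\Big)\Big]\\
&\le C_p\,\|S_*\|_{2p}^{2p-2}\;l^{3/2}m^{1/2}T^{-3/4}.
\end{align*}

Let $\Xi<\infty$ be the smallest number such that $\|S_J\|_{2p}\le\Xi|J|^{3/4}$ for all such intervals $J$. Decomposing the partial sums into dyadic intervals gives
\[
\|S_*\|_{2p}\le C\sum_{r\ge0}2^{r/2p}\,\Xi\,(2^{-r}l)^{3/4}\le C\,\Xi\,l^{3/4}.
\]
The last two displays imply $\Xi^2\le C_pm^{1/2}T^{-3/4}$. The set $\{j:T_j=T\}$ is an interval of length $O(mT)$, so the sum of $\chi_j$ over it is $O(mT^{3/8})$ in $L^{2p}$. Summing over $T$, the left side of \eqref{e:cancel} is $O(x^{3/8})$ in $L^{2p}$. Markov's inequality with large $p$ and a union bound over the grid prove \eqref{e:cancel}.

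\emph{Step 5: conclusion.} Call $j$ \emph{bad} if \eqref{e:cheb} fails, or one of the rare events discarded above occurs, or $|\chi_j|>x^{1/100}T_j^{-1/4}$ for some grid point. Each $j$ is bad with probability $O(x^{-22})$. By \eqref{e:mom1}, the maximum of $|\chi_j|$ over the grid is $O(x)$ in $L^2$. With \eqref{e:crude} and Markov's inequality, it follows that with high probability
\begin{equation}\label{e:bad}
\sum_{j\ \mathrm{bad}}\big(\alpha_j+|\chi_j|/m\big)\le1 .
\end{equation}

Let $\zeta$ again be the largest grid point strictly below $\Lambda_1$. If $j$ is not bad and $s_j\le x^{-100}$, then
\begin{equation}\label{e:rate}
m'\alpha_j\le2\sqrt{t_j}-4\chi_j+Cx^{1/50}/T_j .
\end{equation}
Indeed, the right side exceeds $1$ whenever $j$ is not bad, so by \eqref{e:onestep} we may assume \eqref{e:standing}. Then \eqref{e:rate} follows from \eqref{e:onestep}, \eqref{e:quad} and the inequality $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$.

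By \eqref{e:crude}, the steps with $s_j>x^{-100}$ contribute at most $100\log x+1$ to $\log s_k^{-1}$, and $\sum_j\alpha_j^2=o(1)$. Also $m'/m=1+O(N^{-1/2})$. Summing \eqref{e:rate}, and using \eqref{e:cancel} and \eqref{e:bad}, we obtain
\[
\log s_k^{-1}\le\frac1m\sum_{j<k}2\sqrt{t_j}+Cx^{0.39}\le\tfrac43(x-\Lambda_1)^{3/2}+Cx^{3/8}+Cx^{0.39}.\qedhere
\]
\end{proof}

\subsection{The matching estimate for the Lanczos method}\label{s:TWupper}

\begin{proposition}\label{p:lanczos}
With high probability, the output of the Lanczos method after $k=mx$ products satisfies
\[
\sin^2\angle(\hat q,q_1)\le\exp\big(-\tfrac43(x-\Lambda_1)^{3/2}+x^{2/5}\big).
\]
\end{proposition}

\begin{proof}
Since $(\lambda_+-\lambda_-)/\omega=4m^2$, with high probability $\Lambda_N\le B:=4m^2(1+N^{-1/3})$. Assume this, the event $\Omega$, and the analogue of \eqref{e:clock} for the points $\Lambda_a$ (with $j=0$).

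For $0\le t\le x$, let $\nu_t$ be the arcsine probability measure on $[t,B]$. Let $\mathfrak g_t$ be the Green function of $\mathbb C\setminus[t,B]$ with pole at infinity. The measure $\nu=m\int_0^x\nu_t\,\D t$ has mass $k$. Up to an additive constant, its logarithmic potential $\int\log|z-u|\,\nu(\D u)$ equals
\[
U(z)=m\int_0^x\mathfrak g_t(z)\,\D t .
\]
Direct integration gives $\nu(-\infty,u]\le Cx\sqrt{u_+}$ for all $u$, and
\[
\nu(-\infty,u]=\frac2{3\pi}\big(u_+^{3/2}-(u-x)_+^{3/2}\big)+o(1)\qquad(u\le2x).
\]

Let $J=\lceil x^{1/5}\rceil$. Let $Z$ consist of the points $\Lambda_a\le x$, together with the points $u\in(x,B]$ at which $\nu(x,u]$ is an integer larger than $J$. Put
\[
\Delta(u)=\#\big(Z\cap(-\infty,u]\big)-\nu(-\infty,u],\qquad J'=J-\Delta(x)\in[J/2,2J].
\]
Then $\Delta=0$ on $(-\infty,-x]$, $|\Delta|\le3J$ on $[-x,2x]$, and $|\Delta+J'|\le1$ on $[2x,\infty)$. In particular $\#Z\le k$. So the polynomial
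\[
f(z)=\frac{\mathsf P(z)}{z-\Lambda_1},\qquad\mathsf P(z)=\prod_{u\in Z}(z-u),
\]
has degree less than $k$. It vanishes at every $\Lambda_a\le x$ with $a\ge2$.

Let $x<\Lambda_a\le B$, and put $z=\Lambda_a+\mathrm ix^{-2}$ and $z_1=\Lambda_1+\mathrm ix^{-2}$. Clearly $|f(\Lambda_a)|\le|f(z)|\le|\mathsf P(z)|$. The sum of $(u-\Lambda_1)^{-2}$ over $u\in Z\setminus\{\Lambda_1\}$ is at most $x^3+C$. Hence $|f(\Lambda_1)|\ge c|f(z_1)|\ge c|\mathsf P(z_1)|$. An integration by parts gives
\[
\log\Big|\frac{\mathsf P(z)}{\mathsf P(z_1)}\Big|=U(z)-U(z_1)+\re\int\Delta(u)\Big(\frac1{u-z_1}-\frac1{u-z}\Big)\D u .
\]

In the integral, the interval $[-x,2x]$ contributes $O(J\log x)$. On $[2x,\infty)$ the part $\Delta+J'$ contributes $O(\log\Lambda_a)$, and the constant $-J'$ contributes
\[
-J'\log\frac{|z-2x|}{|z_1-2x|}\le-J'\log\Lambda_a+CJ\log x .
\]
Within distance $r$ of $[t,B]$ we have $\mathfrak g_t\le C\sqrt{r/B}$, so $U(z)\le C$. For real $u<t$ we have $\mathfrak g_t(u)=2\operatorname{arsinh}\sqrt{(t-u)/(B-t)}$, so
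\[
U(z_1)\ge U(\Lambda_1)\ge\tfrac23(x-\Lambda_1)^{3/2}-\log^2x .
\]
As $J'\to\infty$, we conclude that
\[
\Big|\frac{f(\Lambda_a)}{f(\Lambda_1)}\Big|\le\Lambda_a^{-2}\exp\big(-\tfrac23(x-\Lambda_1)^{3/2}+Cx^{1/5}\log x\big).
\]

The output $\hat q$ maximizes the Rayleigh quotient over $\mathcal K_k$, and this space contains $f((\lambda_+-H)/\omega)b$. Therefore
\[
(\Lambda_2-\Lambda_1)\sin^2\angle(\hat q,q_1)\le\frac{\lambda_1-\theta_1}{\omega}\le\sum_{a=2}^N\frac{b_a^2}{b_1^2}\,(\Lambda_a-\Lambda_1)\,\frac{f(\Lambda_a)^2}{f(\Lambda_1)^2}.
\]
With high probability $b_1^2\ge1/x$ and, by \eqref{e:countmom}, $\sum_{\Lambda_a>x}b_a^2\Lambda_a^{-3}\le1$. Since $\Lambda_2-\Lambda_1\ge2/x$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:TW}]
Let $x_\epsilon=(\frac32\log\epsilon^{-1})^{2/3}$, so that $\frac43x_\epsilon^{3/2}=\log\epsilon^{-2}$. If $x=x_\epsilon+s+o(1)$, then on $\Omega$,
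\begin{equation}\label{e:expand}
\tfrac43(x-\Lambda_1)^{3/2}\pm x^{2/5}=\log\epsilon^{-2}+2\sqrt{x_\epsilon}\,\big(s-\Lambda_1+o(1)\big).
\end{equation}

Given any algorithm, use its output $\hat q$ for one further product. If the algorithm succeeds, then $\|Q_{k+1}q_1\|\le\epsilon$. By Proposition~\ref{p:sharp} and \eqref{e:expand}, this forces $\Lambda_1\le s+o(1)$, outside an event whose probability is $o(1)$ uniformly in the algorithm.

By Proposition~\ref{p:lanczos} and \eqref{e:expand}, the Lanczos method succeeds whenever $\Lambda_1\le s-o(1)$, again outside an event of probability $o(1)$. Finally, $F_1$ is continuous and $\Prob(\Lambda_1\le s)\to1-F_1(-s)$.
\end{proof}

\end{document}
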